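# The depth needed to enforce convex constraints in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) often have to return a point that satisfies input-dependent convex constraints, and a standard remedy is to append a Euclidean projection. We determine, up to absolute constants, how many rounds of message passing this requirement costs. Consider a large number $m$ of convex constraints on $[-1,1]^n$ that can be satisfied with margin $\rho$. An exactly feasible output takes $\Theta(\rho^{-1}\log m)$ rounds. An exactly feasible, $\epsilon$-optimal output for a separable convex objective takes $\Theta((\rho\epsilon)^{-1}\log m)$ rounds. In contrast, computing the projection to within $\epsilon$ in every coordinate takes $\Theta(\min\{n,(n/(\rho\epsilon))^{2/3}\})$ rounds. The logarithmic bounds are attained by an explicit layer that sends two numbers each way along each edge per round, and needs no feasible starting point, global operation or degree bound. The lower bounds hold for linear constraints and networks of unlimited width. For constraints on the edge variables of a fixed graph, we also show that size-independent depth is possible exactly when the graph class has Yu's property A.

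## 1 Introduction

A GNN that allocates power or routes traffic must respect constraints which change with its input. Rashwan, Briggs, Budd and Kreusser [1] address this with ProjNet, which projects an unconstrained prediction using the Component-Averaged Dykstra (CAD) algorithm and then refines it by vector clipping. Each CAD iteration is a round of message passing, and they report that these rounds are the most expensive part of the model. Their convergence theorem does not bound the number of rounds. This leaves two questions: how much depth does feasibility require, and is projection an efficient way to obtain it?

Existing depth bounds for optimisation GNNs mostly come from simulating a solver. Qian and Morris [3] use $O(m+n)$ rounds per interior-point iteration, and their feasible variant needs a feasible starting point and a precomputed null space. Polylogarithmic depth is known for packing and covering programs [4].

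Depth corresponds to time in distributed computing [5]. There, averaging the solutions of local subproblems gives logarithmic-radius algorithms for several structured programs [6, 8], and a related averaging method applies to max-min programs [7]. This technique can also give the radius $O(\rho^{-1}\log m)$ for bare feasibility, but it transmits and solves whole subproblems. With short messages, polylogarithmic bounds are known for mixed packing and covering [9].

Our upper bounds are closest to Sherman's area convexity method [10], refined by Jambulapati and Tian [11]. It solves bilinear box–simplex games at rate $O(\log m/T)$, using extragradient steps and a globally normalised dual vector. Local versions have recently been developed for fractional matching [12] and for a flow relaxation [13]. We borrow Sherman's idea of letting the constraint weights determine the primal metric. Our iteration handles arbitrary convex sets, with one projection per set per round.

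The locality of optimal solutions has mainly been studied through decay of sensitivity [14, 15], where exponential decay follows from uniform regularity or spectral assumptions. Ravi [16] derives depth lower bounds for power flow from the reach of such sensitivities. We assume only a margin, as in the random test problems of [1]. Under this assumption the decay is polynomial, and we find its exact order.

### 1.1 Contributions

1. We find the optimal depth of four tasks: exact feasibility, exact feasibility that preserves safely feasible predictions, feasible near-optimisation, and projection. This is our main result, Theorem 3.
2. We attain the logarithmic bounds with an explicit architecture, built from weighted component averaging and a local form of vector clipping (Theorems 1 and 2).
3. We show that the best worst-case error of a depth-$T$ projection layer has order $\min\{1,n/(\rho T^{3/2})\}$ (Theorem 4). We also show that CAD can need $n^2/8$ iterations to become even approximately feasible (Proposition 1).
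4. For problems with variables on edges and constraints at vertices, we determine the optimal depth on each individual graph to within a factor of two (Theorem 5).

### 1.2 Overview

Section 2 defines the model and the architecture, and Section 3 gives its guarantees. Section 4 presents the optimal depth bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2 MarginNet: A local GNN framework for exact feasibility

### 2.1 Preliminaries

**Convex constraint sets.** Let $X=[-1,1]^n$. Constraint $i\in\{1,\dots,m\}$ is a non-empty closed convex set $C_i\subsetneq\mathbb R^{N_i}$, where $N_i$ is the set of variables it involves. We assume that each $L_j=\{i:j\in N_i\}$ is non-empty, and we leave restrictions of vectors to $N_i$ implicit. The feasible set is $C=\{x\in X:x\in C_i\text{ for all }i\}$, and $P_C$ is the Euclidean projection onto it.

**Margins.** Each constraint carries weights $a_{ij}>0$ with $\sum_{j\in N_i}a_{ij}=1$, for example uniform ones. They define
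$$\langle x,y\rangle_i=\sum_{j\in N_i}a_{ij}x_jy_j,$$
with norm $\|x\|_i\le\|x\|_\infty$ and distance $\operatorname{dist}_i$. The signed distance
$$g_i(x)=\sup_{\|e\|_i=1}\ \inf_{z\in C_i}\langle e,x-z\rangle_i$$
is convex and 1-Lipschitz for $\|\cdot\|_i$, and $C_i=\{g_i\le0\}$. Put
$$C_i^\sigma=\{g_i\le-\sigma\},\qquad C^\sigma=\{x\in X:\max_i g_i(x)\le-\sigma\}.$$
An instance has *margin* $\rho\in(0,1]$ if $C^\rho\ne\emptyset$. No point of $C^\rho$ is supplied to the network.

For a linear constraint $A_ix\le b_i$, we normalise $\|A_i\|_1=1$ and take $a_{ij}=|A_{ij}|$. Then $g_i(x)=A_ix-b_i$.

**Objectives.** An objective is a function $f(x)=\sum_jf_j(x_j)$, with each $f_j$ convex and continuous on $[-1,1]$, scaled so that $\max_Xf-\min_Xf\le1$.

**Depth.** The constraint graph joins constraint $i$ to each variable $j\in N_i$. Constraint nodes hold their sets and weights. Variable node $j$ holds $f_j$, or a prediction $w_j\in[-1,1]$. One round passes messages from variables to constraints and back. Accordingly, a network has *depth* $T$ if each output $y_j$ is a function of the data within distance $2T$ of $j$. These functions are arbitrary, and are defined whether or not the instance is feasible. The accuracy parameters and a bound on the instance size are known to all nodes.

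### 2.2 Weighted component averaging (WCA) algorithm

Component averaging [2] gives equal weight to all constraints on a variable. We instead let the weight of a constraint grow exponentially with its violation, and use the averaging pattern of accelerated gradient methods [17].

Let $D_i\subset\mathbb R^{N_i}$ be closed convex sets, with projections $\Pi_i$ in the norms $\|\cdot\|_i$. Fix $\eta=1/20$ and $\gamma\ge0$. Start from $\bar x^{(0)}=x^{(0)}\in X$ and $\omega_i^{(-1)}=1$, and for $k\ge0$ compute
$$
\begin{aligned}
u^{(k)}&=\frac{k\bar x^{(k)}+x^{(k)}}{k+1},\\
p_i^{(k)}&=\eta(k+1)\big(u^{(k)}-\Pi_iu^{(k)}\big),\qquad \omega_i^{(k)}=\cosh\|p_i^{(k)}\|_i,\\
q_i^{(k)}&=\eta\Big(4-\tfrac12\|x^{(k)}\|_i^2\Big)\frac{\sinh\|p_i^{(k)}\|_i}{\|p_i^{(k)}\|_i}\,p_i^{(k)},\\
W_j&=\sum_{i\in L_j}a_{ij}\omega_i^{(k)},\qquad
\hat x_j=\frac1{W_j}\sum_{i\in L_j}a_{ij}\big(\omega_i^{(k-1)}x_j^{(k)}-q_{ij}^{(k)}\big),\\
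x_j^{(k+1)}&=\operatorname*{arg\,min}_{|t|\le1}\Big\{\gamma f_j(t)+\tfrac12W_j(t-\hat x_j)^2\Big\},\\
\bar x^{(k+1)}&=\frac{k\bar x^{(k)}+x^{(k+1)}}{k+1}.
\end{aligned}\tag{2.1}
$$
Here $q_i^{(k)}=0$ if $p_i^{(k)}=0$. The numerator of $\hat x_j$ uses the previous weights, while the denominator uses the current ones. One iteration takes one round and sends two numbers each way along each edge.

#### 2.2.1 The linear WCA algorithm

If $D_i=\{A_ix\le b_i\}$, put $r_i=\eta(k+1)(A_iu^{(k)}-b_i)_+$. Then
$$\omega_i^{(k)}=\cosh r_i,\qquad a_{ij}q_{ij}^{(k)}=\eta\Big(4-\tfrac12\|x^{(k)}\|_i^2\Big)\sinh(r_i)\,A_{ij}.$$
An iteration therefore consists of coordinatewise operations and a fixed number of sparse products with $A$, $|A|$ and their transposes. These are the scatter operations already used for CAD in [1].

### 2.3 Local vector clipping

Suppose that $z\in C^{\rho/2}$. We repair a prediction $w\in X$ by moving it towards $z$. The clipping layer of [1] shares one scaling factor across a connected component, which requires communication across that component. We let the factor vary slowly over the graph.

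Fix $0<\delta\le\rho/2$ and let $F(t)=(1-\rho/8)t-\delta/4$. Define
$$
\begin{aligned}
\theta_j^{(0)}&=\min\Big\{1,\ \frac4\rho\max_{i\in L_j}\big(g_i(w)+\delta\big)_+\Big\},\\
\theta_j^{(k+1)}&=\max\Big\{\theta_j^{(k)},\ \max_{i\in L_j}\max_{j'\in N_i}F\big(\theta_{j'}^{(k)}\big)\Big\}.
\end{aligned}\tag{2.2}
$$
After $K=\lceil8\rho^{-1}\log(\rho/\delta)\rceil$ updates, return $y_j=w_j+\theta_j^{(K)}(z_j-w_j)$.

### 2.4 Network architecture

MarginNet has three stages.

1. **GNN:** compute a prediction $w\in X$ with any model.
2. **WCA:** run (2.1) from $x^{(0)}=0$, with $\gamma=0$ and $D_i=C_i^\rho$, for $T=\lceil40\rho^{-1}\log(4m)\rceil$ iterations. Set $z=\bar x^{(T)}$.
3. **Local vector clipping:** combine $w$ and $z$ by (2.2) to obtain $y$.

The point $z$ does not depend on $w$, so training needs no gradient through the second stage.

## 3 Analysis of the weighted component averaging (WCA) algorithm

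### 3.1 Convergence of the WCA algorithm

A single inequality controls the objective and every constraint. It requires no margin.

**Theorem 1.** *For every $s\in X$ that lies in all the sets $D_i$, and every $T\ge1$,*
$$3\sum_{i=1}^m\cosh\Big(\frac T{20}\operatorname{dist}_i(\bar x^{(T)},D_i)\Big)+\gamma T\big(f(\bar x^{(T)})-f(s)\big)\le6m.\tag{3.1}$$
*In particular, if $\gamma=0$ then $\max_i\operatorname{dist}_i(\bar x^{(T)},D_i)\le20\log(4m)/T$.*

Applying this to shrunken constraints gives exact feasibility.

**Theorem 2.** *Consider an instance with margin $\rho$.*

1. ***Feasibility.*** *The second stage of MarginNet returns $z\in C^{\rho/2}$.*
2. ***Expressiveness.*** *For every $w\in X$, the third stage returns $y\in C$ with*
$$\|y-w\|_\infty\le\frac8\rho\Big(\max_ig_i(w)+\delta\Big)_+.$$
*In particular, $y=w$ whenever $w\in C^\delta$. The map $w\mapsto y$ is $(1+8/\rho)$-Lipschitz for $\|\cdot\|_\infty$.*
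3. ***Optimisation.*** *Let $0<\epsilon\le1$. Run (2.1) with $D_i=C_i^{\rho\epsilon/2}$, $T=\lceil40(\rho\epsilon)^{-1}\log(8m)\rceil$ and $\gamma=12m/(\epsilon T)$. Then $\bar x^{(T)}\in C$ and $f(\bar x^{(T)})\le\min_Cf+\epsilon$.*

Here $m$ may be any upper bound on the number of constraints. By convexity, each point of $C$ is within $\ell_\infty$-distance $2\delta/\rho$ of $C^\delta$. The layer therefore loses arbitrarily little expressiveness, at a cost logarithmic in $1/\delta$.

### 3.2 Computational efficiency

CAD has no comparable guarantee. Below, CAD is run on the system $Ax\le b$, with the rescaling of [1, Theorem 1] that makes it converge to the Euclidean projection.

**Proposition 1.** *There are linear instances with $m=n$ and margin $\rho$, and inputs $w\in X$, on which CAD still violates a constraint by more than $\rho/4$ after $k$ iterations, in each of these cases:*

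1. *$\rho=1/3$, $n\ge2$ and $k<n^2/8$;*
2. *$\rho=1/(3h)$, $n=2^{h+1}-1$ and $k<n/8$, for any integer $h\ge1$, with a constraint graph of maximum degree three.*

On these instances WCA is exactly feasible after $O(\log n)$ and $O(\log^2n)$ iterations, respectively.

When $\gamma=0$, the iteration does not use $m$. Deleting the constraints at distance more than $2T$ from $i$ leaves $\bar x^{(T)}$ unchanged on $N_i$. The bound for constraint $i$ in Theorem 1 thus holds with $m$ replaced by the number of remaining constraints. On graph classes of uniformly polynomial growth, the depth needed for feasibility is consequently independent of the instance size.

## 4 Optimal depth

**Theorem 3 (main result).** *Let $0<\rho\le1/10$, $0<\delta\le\rho/2$ and $0<\epsilon\le1/4$. The table gives the least depth that meets each requirement on all instances with margin $\rho$. Instances have at most $m$ constraints in (a)–(c), and at most $n$ variables in (d). All implied constants are absolute.*

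| | Requirement | Least depth | Range |
|---|---|---|---|
| (a) | $y\in C$ | $\Theta\big(\rho^{-1}\log m\big)$ | $m\ge\rho^{-2}$ |
| (b) | $y\in C$, and $y=w$ if $w\in C^\delta$ | $\Theta\big(\min\{m,\ \rho^{-1}\log(m/\delta)\}\big)$ | $m\ge\rho^{-2}$ |
| (c) | $y\in C$ and $f(y)\le\min_Cf+\epsilon$ | $\Theta\big((\rho\epsilon)^{-1}\log m\big)$ | $m\ge(\rho\epsilon)^{-4}$ |
| (d) | $\lVert y-P_C(w)\rVert_\infty\le\epsilon$ | $\Theta\big(\min\{n,\ (n/(\rho\epsilon))^{2/3}\}\big)$ | $n\ge4$ |

*The lower bounds hold for linear objectives and linear constraints with at most four variables each. They hold even if every node knows the whole instance except the right-hand side $b$.*

Greater width, node identifiers and positional encodings therefore cannot reduce these depths. Neither can random features, if the requirement must hold almost surely: each requirement defines a convex set of outputs, so the expected output also meets it.

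The proof of (a) follows the classical large-girth method [18]. The proof of (c) couples many independent hard instances through the objective, so that a network must pay for the worst of them at every vertex.

### 4.1 Projection layers

Part (d) follows from a sharp law for the decay of sensitivity.

**Theorem 4.** *Let $T\ge1$.*

1. *In an instance with margin $\rho$, let $C'\subset X$ be defined by the constraints within distance $2T$ of variable $j$. For every $w\in X$,*
$$\big|P_C(w)_j-P_{C'}(w)_j\big|\le\frac{4n}{\rho\,T^{3/2}}.$$
2. *Let $\rho\le1/3$ and $n\ge2(T+1)$. Every depth-$T$ network has*
$$\|y-P_C(w)\|_\infty\ge\min\Big\{\frac12,\ \frac{n}{144\,\rho\,T^{3/2}}\Big\}$$
*on some linear instance with margin $\rho$, at most $n$ variables and at most $n$ constraints. For constraint graphs of maximum degree four, the same bound holds with numerator $n^{1-5\rho}$.*

The difficulty lies in the worst coordinate. Applying Theorem 2(3) to $f(x)=\|x-w\|_2^2/(4n)$ gives, at logarithmic depth, an exactly feasible point whose root-mean-square distance from $P_C(w)$ is at most $2\sqrt\epsilon$.

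### 4.2 Fixed graphs

In many applications the topology is fixed and the network can be tailored to it. Let $G=(V,E)$ be a finite graph without isolated vertices. An *instance on $G$* has one variable per edge and, at each vertex, one convex constraint on the incident edges.

For $S\subset V$, let $\partial S$ be the set of edges leaving $S$. A *fractional partition at scale $R$* assigns weights $\pi_S\ge0$ to the sets of diameter at most $R$ in the metric of $G$, with $\sum_{S\ni v}\pi_S=1$ for every $v$. Define
$$\beta_G(R)=\min_\pi\ \max_{e\in E}\sum_{S:\,e\in\partial S}\pi_S.$$

**Theorem 5.** *Let $T\ge1$. If $\beta_G(T-1)\le2\rho$, some depth-$T$ network returns a feasible point for every instance on $G$ with margin $\rho$. If $\beta_G(2T)>2\rho$, no such network exists, even for linear constraints.*

If $R$ is the least integer with $\beta_G(R)\le2\rho$, the optimal depth on $G$ thus lies between $R/2$ and $R+1$.

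The condition $\sup_G\beta_G(R)\to0$ on a class of graphs is the partition form of Yu's property A [20, 19]. Hence *a class admits size-independent depth at every margin if and only if it has property A*. For planar graphs, and any class excluding a fixed minor, $\beta_G(R)=O(1/R)$ [21], so depth $O(1/\rho)$ suffices.

The upper bound averages local solutions, as in [6, 7, 8]. The lower bound uses the duality between property A and flows found by Bell and Nagórko [19], and turns a dual solution into a family of hard instances.

### 4.3 Discussion

Exact feasibility uses the margin, which excludes equality constraints. Theorem 1 still applies to equalities and bounds their violation. The architecture also uses projections onto the sets $C_i^\sigma$. These are explicit for half-spaces, and in general they are convex problems in $|N_i|$ variables.

The upper bounds assume exact arithmetic, and we have not optimised their constants or tested the layer numerically. The lower bounds concern message passing along the constraint graph and do not cover global pooling. The instances that give the exact orders in (c) and (d) contain variables of large degree.

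## 5 Conclusion

For convex constraints with a margin, we have determined the depth of feasibility, feasible optimisation and projection up to absolute constants. At fixed accuracy, coordinatewise accurate projection needs depth of order $n^{2/3}$. A layer that is exactly feasible and preserves safely feasible predictions needs only logarithmic depth, which weighted component averaging and local vector clipping attain.

## A Proofs

### A.1 Convergence proof of the WCA algorithm

*Proof of Theorem 1.* We build an energy for each constraint, and bound its increase by that constraint's share of the optimality condition for $x^{(k+1)}$.

Fix $i$, drop it from the notation, and write iteration numbers as subscripts. Set $\mu=\exp(2\eta)$ and
$$r_k=\eta k\operatorname{dist}(\bar x_k,D),\qquad \tilde r_k=\|p_k\|,\qquad \psi_k=\cosh r_k,\qquad c_k=|r_k-\tilde r_k|,$$
$$\Delta_k=x_{k+1}-x_k,\qquad d_k=\|\Delta_k\|,\qquad h_k=4-\tfrac12\|x_k\|^2.$$
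Put $\tilde r_{-1}=d_{-1}=0$, so that $\omega_k=\cosh\tilde r_k$ for all $k\ge-1$. The points $x_k,u_k,\bar x_k,s$ lie in $X$ and have norm at most one. Hence $d_k\le2$ and $3.5\le h_k\le4$.

Let $e=p_k/\tilde r_k$, with $e=0$ if $p_k=0$. This is a subgradient of $\operatorname{dist}(\cdot,D)$ at $u_k$. With $v=\sinh(\tilde r_k)e$ we have $q_k=\eta h_kv$.

**Step 1: the weights change slowly.** Since $\bar x_{k+1}=u_k+\Delta_k/(k+1)$,
$$r_{k+1}\le\|p_k+\eta\Delta_k\|,\qquad |r_{k+1}-\tilde r_k|\le\eta d_k\le2\eta.\tag{A.1}$$
The second bound also holds for $k=-1$. Since $s\in D$, convexity of the distance gives
$$r_k\ge\eta(k+1)\operatorname{dist}\Big(\frac{k\bar x_k+s}{k+1},D\Big)\ge\tilde r_k+\eta\langle e,s-x_k\rangle.\tag{A.2}$$
Also $k\|\bar x_k-u_k\|\le2$, so $r_k\le\tilde r_k+2\eta$. Together with (A.2), this shows $c_k\le2\eta$. The inequality $\cosh a\le\exp(|a-b|)\cosh b$ and the mean value theorem now give
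$$\psi_{k+1}\ge\frac{\omega_k}{\mu},\qquad \omega_{k-1}\ge\frac{\omega_k}{\mu^2},\qquad |\psi_{k+1}-\omega_{k-1}|\le\mu^2\omega_k(\eta d_k+c_k+\eta d_{k-1}).\tag{A.3}$$

**Step 2: the change in $\psi$.** The function $p\mapsto\cosh\|p\|$ has gradient $v$ at $p_k$. Its Hessian eigenvalues are $\cosh\|p\|$ and $\sinh\|p\|/\|p\|$, both at most $\cosh\|p\|$. By (A.1),
$$\psi_{k+1}\le\omega_k+\eta\langle v,\Delta_k\rangle+\tfrac12\mu\eta^2\omega_kd_k^2.$$
Expanding the scalar function $\cosh$ at $\tilde r_k$ and using (A.2),
$$\psi_k\ge\omega_k+\sinh(\tilde r_k)(r_k-\tilde r_k)+\frac{\omega_kc_k^2}{2\mu}\ge\omega_k+\eta\langle v,s-x_k\rangle+\frac{\omega_kc_k^2}{2\mu}.$$
Subtracting and multiplying by $h_k$ gives
$$h_k(\psi_{k+1}-\psi_k)\le\langle q_k,x_{k+1}-s\rangle+h_k\omega_k\Big(\frac{\mu\eta^2d_k^2}{2}-\frac{c_k^2}{2\mu}\Big).\tag{A.4}$$

**Step 3: the energy.** Define
$$\Phi_k=h_k\psi_k+\omega_{k-1}\langle x_k,x_k-s\rangle+\eta\,\omega_{k-1}d_{k-1}^2.$$
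We have the identities
$$h_{k+1}\psi_{k+1}-h_k\psi_k=h_k(\psi_{k+1}-\psi_k)-\psi_{k+1}\big(\langle x_k,\Delta_k\rangle+\tfrac12d_k^2\big)$$
and
$$
\begin{aligned}
&\omega_k\langle x_{k+1},x_{k+1}-s\rangle-\omega_{k-1}\langle x_k,x_k-s\rangle\\
&\qquad=\langle\omega_kx_{k+1}-\omega_{k-1}x_k,\,x_{k+1}-s\rangle+\omega_{k-1}\langle x_k,\Delta_k\rangle.
\end{aligned}
$$
Combining them with (A.4) yields
$$\Phi_{k+1}-\Phi_k\le\langle\omega_kx_{k+1}-\omega_{k-1}x_k+q_k,\ x_{k+1}-s\rangle+R_k,\tag{A.5}$$
where
$$
\begin{aligned}
R_k={}&h_k\omega_k\Big(\frac{\mu\eta^2d_k^2}2-\frac{c_k^2}{2\mu}\Big)+|\psi_{k+1}-\omega_{k-1}|\,d_k\\
&-\tfrac12\psi_{k+1}d_k^2+\eta\omega_kd_k^2-\eta\omega_{k-1}d_{k-1}^2.
\end{aligned}
$$
Write $d=d_k$, $d'=d_{k-1}$ and $c=c_k$. Since $\eta=0.05$, $\mu<10/9$ and $\mu^2<5/4$, the bounds (A.3) give
$$
\begin{aligned}
R_k/\omega_k&\le0.006d^2-1.5c^2+1.25(0.05d+c+0.05d')d-0.45d^2+0.05d^2-0.04d'^2\\
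&=-0.3315d^2+(1.25cd-1.5c^2)+(0.0625d'd-0.04d'^2)\\
&\le(-0.3315+0.2605+0.0245)\,d^2\le0.
\end{aligned}
$$
The last line maximises over $c$ and $d'$.

**Step 4: summation.** Restore the index $i$. The optimality conditions for the coordinates of $x^{(k+1)}$, tested at $s$ and summed, state that
$$\sum_i\big\langle\omega_i^{(k)}x^{(k+1)}-\omega_i^{(k-1)}x^{(k)}+q_i^{(k)},\ x^{(k+1)}-s\big\rangle_i\le\gamma\big(f(s)-f(x^{(k+1)})\big).$$
Sum (A.5) over $i$ and over $k<T$. As $\bar x^{(T)}$ is the mean of $x^{(1)},\dots,x^{(T)}$, Jensen's inequality gives
$$\sum_i\Phi_{i,T}+\gamma T\big(f(\bar x^{(T)})-f(s)\big)\le\sum_i\Phi_{i,0}.$$
For each constraint, $\Phi_0=4+\frac12\|x_0\|^2-\langle x_0,s\rangle\le6$. Moreover $\langle x,x-s\rangle\ge-\frac14$ and $\omega_{T-1}\le\mu\psi_T$, so $\Phi_T\ge(3.5-\mu/4)\psi_T\ge3\psi_T$. This proves (3.1). The final claim follows from $\exp(r)\le2\cosh r$. ∎

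### A.2 Guarantees for the architecture

*Proof of Theorem 2.*

**1. Feasibility.** Theorem 1 gives $\operatorname{dist}_i(z,C_i^\rho)\le\rho/2$. Since $g_i$ is 1-Lipschitz, $g_i(z)\le-\rho/2$.

**2. Expressiveness.** The factors in (2.2) lie in $[0,1]$ and never decrease. A factor that increases at update $k\ge2$ takes its new value from a neighbour that increased at update $k-1$. By induction, any value newly acquired at update $k$ is at most $F^k(1)$. For $k\ge K$,
$$F^k(1)=(1-\rho/8)^k(1+2\delta/\rho)-2\delta/\rho\le0.$$
Hence $\theta=\theta^{(K)}$ is a fixed point of the update.

Fix $i$ and let $t=\max_{j\in N_i}\theta_j$. The fixed-point property gives $0\le t-\theta_j\le\rho t/8+\delta/4$ on $N_i$. So $y$ is within $\rho t/4+\delta/2$ of $(1-t)w+tz$ in the norm $\|\cdot\|_i$. By the initialisation, either $t=1$ or $g_i(w)\le\rho t/4-\delta$. In both cases,
$$
\begin{aligned}
g_i(y)&\le(1-t)\Big(\frac{\rho t}4-\delta\Big)-\frac{\rho t}2+\frac{\rho t}4+\frac\delta2\\
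&=-\frac{\rho t^2}4+\delta t-\frac\delta2\ \le\ -\frac\delta2(1-t)^2\ \le\ 0,
\end{aligned}
$$
where we used $\delta\le\rho/2$. Also $y\in X$, so $y\in C$.

Since $F(t)\le t$ on $[0,1]$, the updates do not increase $\max_j\theta_j$. This gives the bound on $\|y-w\|_\infty$. Finally, $\theta^{(0)}$ is $(4/\rho)$-Lipschitz in $w$, each update is non-expansive for $\|\cdot\|_\infty$, and $|z_j-w_j|\le2$. The Lipschitz bound follows.

**3. Optimisation.** Let $x^*$ minimise $f$ on $C$, take $s\in C^\rho$, and put $\sigma=\rho\epsilon/2$. The point $s'=(1-\epsilon/2)x^*+(\epsilon/2)s$ lies in $C^\sigma$, and $f(s')\le f(x^*)+\epsilon/2$. Write $\bar x=\bar x^{(T)}$. Inequality (3.1) at $s'$ gives $f(\bar x)\le f(s')+\epsilon/2$, which is the objective bound.

Write $\max_i\operatorname{dist}_i(\bar x,C_i^\sigma)=\xi\sigma$, so that $g_i(\bar x)\le(\xi-1)\sigma$ for all $i$. It suffices to exclude $\xi>1$.

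In that case $(1-t)\bar x+ts\in C$ for $t=(\xi-1)\sigma/((\xi-1)\sigma+\rho)$, and $t\le(\xi-1)\epsilon/2$. Thus $f(x^*)\le f(\bar x)+t$, and so $f(s')-f(\bar x)\le\xi\epsilon/2$. Now (3.1) gives $\cosh(T\xi\sigma/20)\le2m(1+\xi)\le4m\xi$. Since $T\sigma/20\ge\log(8m)$, we obtain $(8m)^{\xi-1}<\xi$. This contradicts $\exp(\xi-1)\ge\xi$. ∎

### A.3 Slow convergence of the CAD algorithm

The following *tree system* is used here and in Section A.4. Let $\rho\le1/3$ and $\tau=(1-\rho)/(1+\rho)$, so that $\tau\ge\max\{1/2,\exp(-3\rho)\}$. On a rooted tree, impose
$$z_{\rm root}\ge0,\qquad z_u\ge\tau z_{\operatorname{parent}(u)}\quad(u\ne{\rm root}).\tag{A.6}$$
The all-ones vector satisfies these constraints with margin $\rho$. With $v_u=\tau^{\operatorname{depth}(u)}$, every solution has $z_u\ge v_uz_{\rm root}\ge0$.

*Proof of Proposition 1.* Write (A.6) as $Az\le0$ with normalised rows, indexing the root constraint by $0$, and take $w=-v$. Let $l_j=|L_j|$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_jl_jA_{ij}^2$.

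In rescaled CAD, the $i$-th Dykstra correction is a multiple $\lambda_i$ of the rescaled row $(A_{ij}\sqrt{l_j})_j$. Substituting the half-space projection and telescoping the component averages gives, in the original variables,
$$z^{(k)}=w-A^T\lambda^{(k)},\qquad \lambda^{(k+1)}=\big(\lambda^{(k)}+\Lambda^{-1}Az^{(k)}\big)_+,\qquad \lambda^{(0)}=0.$$
By Cauchy–Schwarz, $0\preceq AA^T\preceq\Lambda$. The update is therefore non-expansive in the $\Lambda$-norm, and $\|\lambda^{(k)}\|_\Lambda\le k\|\lambda^{(1)}\|_\Lambda$.

Put $l=l_{\rm root}=\Lambda_{00}$. Since $Av=-e_0$, we have $\lambda^{(1)}=e_0/l$. Hence
$$\langle v,z^{(k)}\rangle+\|v\|_2^2=\lambda_0^{(k)}\le k/l.$$
If no constraint is violated by more than $\rho/4$, then $z^{(k)}+\frac14\mathbf 1$ solves (A.6) and is non-negative. In that case
$$k\ge l\sum_uv_u\big(v_u-\tfrac14\big).$$
For a star with $\rho=1/3$, we have $l=n$ and $v_u\ge1/2$, so $k\ge n^2/8$. For the complete binary tree of height $h$ with $\rho=1/(3h)$, we have $l=3$ and $v_u\ge\exp(-1)$, so $k\ge n/8$. ∎

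### A.4 Locality of the projection

*Proof of Theorem 4.* Inner products in this proof are Euclidean.

**1. Upper bound.** We bound the total mass of the multipliers, then use a cut-off argument in the style of Caccioppoli's inequality.

Call the distinguished variable $j_0$. The *level* of a variable is half its distance from $j_0$. The constraints defining $C'$ are those containing a variable of level less than $T$. Put $x=P_C(w)$, $x'=P_{C'}(w)$ and $u=x-x'$, and take $s\in C^\rho$.

Since $X$ is polyhedral and $s$ is interior to each $C_i$, the normal cone to the intersection is the sum of the normal cones [22, Corollary 23.8.1]. Hence
$$w-x=\sum_i\lambda_i+\nu,$$
where $\lambda_i$ is supported on $N_i$ and normal to $C_i$ at $x$, and $\nu$ is normal to $X$ at $x$. As $s+\rho\operatorname{sign}(\lambda_i)\in C_i$, we have $\rho\|\lambda_i\|_1\le\langle\lambda_i,x-s\rangle$. Also $\langle\nu,x-s\rangle\ge0$. Therefore
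$$\rho\sum_i\|\lambda_i\|_1\le\langle w-x,x-s\rangle\le\tfrac14\|w-s\|_2^2\le n.$$
The same holds for the multipliers $\lambda_i',\nu'$ of $x'$, where $\lambda_i'=0$ for the discarded constraints. Set
$$\mu_i=\lambda_i-\lambda_i',\qquad M_r=\sum_{\operatorname{level}(j)=r}\ \sum_i|\mu_{ij}|.$$
Then $\sum_{r<T}M_r\le2n/\rho$.

Choose $d_0,\dots,d_{T-1}\ge0$ with sum one, and put $d_r=0$ for $r\ge T$. Define
$$\varphi_j=\sum_{r\ge\operatorname{level}(j)}d_r,\qquad \bar\varphi_i=\min_{j\in N_i}\varphi_j.$$
Then $\varphi_{j_0}=1$, and $\varphi$ vanishes on the variables of every discarded constraint. Levels within $N_i$ differ by at most one, so
$$0\le\varphi_j^2-\bar\varphi_i^2\le2\varphi_jd_{\operatorname{level}(j)}\qquad(j\in N_i).$$

Monotonicity of normal cones gives $\langle\mu_i,u\rangle\ge0$ for each retained constraint. Since $X$ is a box, it also gives $(\nu_j-\nu_j')u_j\ge0$ for each $j$. Take the inner product of $u=-\sum_i\mu_i-(\nu-\nu')$ with $(\varphi_j^2u_j)_j$. This yields
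$$\sum_j\varphi_j^2u_j^2\le-\sum_{i,j}\mu_{ij}(\varphi_j^2-\bar\varphi_i^2)u_j\le2\sum_j\varphi_j|u_j|\,d_{\operatorname{level}(j)}\sum_i|\mu_{ij}|.$$
By Cauchy–Schwarz,
$$u_{j_0}^2\le\sum_j\varphi_j^2u_j^2\le4\sum_{r<T}d_r^2M_r^2.$$
If some $M_r$ with $r<T$ vanishes, taking $d_r=1$ gives $u_{j_0}=0$. Otherwise take $d_r$ proportional to $M_r^{-2}$. Jensen's inequality then gives
$$u_{j_0}^2\le\frac4{\sum_{r<T}M_r^{-2}}\le\frac{4\big(\sum_{r<T}M_r\big)^2}{T^3}\le\frac{16n^2}{\rho^2T^3}.$$

**2. Lower bound.** We build a chain in which every link can be relaxed, but only by moving a whole tree of variables.

Take $T+1$ copies of (A.6), each on a tree with $K$ vertices, and give all their variables the prediction $-1$. Call the root variables $z_1,\dots,z_{T+1}$, and put $H=\sum_uv_u$ for one tree. Add variables $x_0,\dots,x_T$ with prediction $0$. For $a=T^{-1/2}$ and $\xi\in[0,1]$, impose
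$$x_1\le ax_0+3\rho z_1,\qquad x_t\le x_{t-1}+3\rho z_t\quad(2\le t\le T),\qquad \xi a\le x_T+3\rho z_{T+1}.$$
Set $x=(1,a,\dots,a)$ and all tree variables to $1$. Each of these rows then has slack at least $3\rho$, and its $\ell_1$-norm is at most $3$. So the instance has margin $\rho$.

Suppose that $6\rho\xi\sqrt T\le H$. We claim that the projection is the feasible point $y^*$ with $x=\xi(1,a,\dots,a)$ and all tree variables zero.

Let $y$ be any feasible point, and put $Z=\sum_tz_t\ge0$. Its tree variables sum to at least $HZ$. The chain gives $ax_0\ge\xi a-3\rho Z$, and $x_t\ge\xi a-3\rho Z$ for $t\ge1$. Therefore
$$
\begin{aligned}
\langle y^*-w,\,y-y^*\rangle&\ge\xi\Big[(x_0-\xi)+a\sum_{t=1}^T(x_t-\xi a)\Big]+HZ\\
&\ge\big(H-6\rho\xi\sqrt T\big)Z\ \ge\ 0,
\end{aligned}
$$
which proves the claim.

The parameter $\xi$ appears only in a right-hand side at distance $2T+1$ from $x_0$. A depth-$T$ network thus gives the same output at $x_0$ for $\xi=0$ and for $\xi=\min\{1,H/(6\rho\sqrt T)\}$. On one of the two instances its error is at least $\min\{1/2,H/(12\rho\sqrt T)\}$.

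There are $(T+1)(K+1)$ variables and equally many constraints. Choose $K=\lfloor n/(T+1)\rfloor-1$, which is at least $n/(6T)$. Stars give $H\ge K/2$ and the stated bound. Balanced binary trees give maximum degree four and $H\ge K\tau^{\log_2n}\ge Kn^{-5\rho}$. ∎

### A.5 Depth on a fixed graph

Write $B(c,T)$ for a ball in $G$. For an instance on $G$, the depth-$T$ output on an edge can use exactly the constraints within distance $T-1$ of its endpoints. In particular, the outputs on the edges at $c$ depend only on the constraints in $B(c,T)$.

Orient the edges. Given capacities $\nu_e>0$, let $\operatorname{div}_vx=\sum_{e\ni v}\pm\nu_ex_e$ be the net outflow at $v$. Then $\sum_v\operatorname{div}_vx=0$. We write $\nu(\cdot)$ and $\alpha(\cdot)$ for sums over sets.

**Lemma 1.** *Suppose that $\alpha\in\mathbb R^V$ satisfies $\alpha(S)\le\nu(\partial S)$ for every set $S$ contained in a ball of radius $T$.*

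1. *For each $c\in V$ there is $x^c\in[-1,1]^E$ with $\operatorname{div}_vx^c\ge\alpha_v$ for all $v\in B(c,T)$.*
2. *If $\alpha(V)>2\rho\,\nu(E)$, no depth-$T$ network is feasible on all linear instances on $G$ with margin $\rho$.*

*Proof.* For part 1, let $U=B(c,T)$. Add a source and a sink, and merge $V\setminus U$ into the sink. Join the source to each $v\in U$ with capacity $\alpha_v^+$, and join $v$ to the sink with capacity $\alpha_v^-$. Edges of $G$ have capacity $\nu_e$ in either direction.

The cut with $S\subset U$ on the source side has capacity $\alpha^+(U)-\alpha(S)+\nu(\partial S)\ge\alpha^+(U)$. By the max-flow min-cut theorem, some flow saturates all source arcs. Dividing its net edge flows by $\nu_e$ gives $x^c$.

For part 2, put $\nu_v=\sum_{e\ni v}\nu_e$. Let the instance $I_c$ require
$$\operatorname{div}_vx\ge\alpha_v-\rho\nu_v\tag{A.7}$$
for $v\in B(c,T)$, and $\operatorname{div}_vx\ge-2\nu_v$ elsewhere. The point $x^c$ shows that $I_c$ has margin $\rho$.

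Now run the network on the instance that imposes (A.7) at every vertex. The right-hand sides sum to $\alpha(V)-2\rho\nu(E)>0$, so the output violates (A.7) at some vertex $c$. On $I_c$ the network gives the same outputs on the edges at $c$, and so it fails there. ∎

*Proof of Theorem 5.* Suppose that $\pi$ attains $\beta_G(T-1)\le2\rho$. For each set $S$, choose values $x^S_e\in[-1,1]$ on the edges meeting $S$, such that $g_v(x^S)\le-\rho$ for all $v\in S$. Taking the solution of least norm makes this choice depend only on the constraints in $S$.

On the edges at $v$, define $x^v=\sum_{S\ni v}\pi_Sx^S$. By convexity, $g_v(x^v)\le-\rho$. On the edge $e=uv$, output $y_e=(x_e^u+x_e^v)/2$. This rule has depth $T$. Only sets with $e\in\partial S$ contribute to $x^u_e-x^v_e$, so $|y_e-x_e^v|\le\rho$. Hence $g_v(y)\le0$ for every $v$.

Conversely, linear programming duality gives $\nu\ge0$ and $\alpha$ with
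$$\nu(E)=1,\qquad \alpha(V)=\beta_G(2T),\qquad \alpha(S)\le\nu(\partial S)\ \text{ whenever }\operatorname{diam}S\le2T.$$
If $\beta_G(2T)>2\rho$, we can increase every $\nu_e$ slightly while keeping $\alpha(V)>2\rho\nu(E)$. Subsets of balls of radius $T$ have diameter at most $2T$, so Lemma 1 applies. ∎

### A.6 The optimal depth bounds

**Lemma 2.** *For integers $\ell\ge1$ and $T\ge0$, there is a graph with degrees in $\{2,3\}$ and $N\le24\ell\,4^{T/\ell}$ vertices, in which $|S|\le3\ell|\partial S|$ for every set $S$ contained in a ball of radius $T$.*

*Proof.* By the theorem of Erdős and Sachs [23], for each $\kappa\ge3$ there is a cubic graph with girth at least $\kappa$ and at most $2^{\kappa+1}$ vertices. Take $\kappa=\lfloor2T/\ell\rfloor+3$ and replace every edge by a path of length $\ell$. The result has at most $3\ell2^\kappa$ vertices and girth greater than $2T+1$. Each ball of radius $T$ therefore induces a tree.

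A component of $S$ that contains $k$ vertices of degree three is a tree with $k+2$ outgoing edges. It has at most $\max\{1,3k\}\,\ell\le3\ell(k+2)$ vertices. Summing over the components proves the claim. ∎

*Proof of Theorem 3.* Depth $\min\{m,n\}$ lets each variable see its whole connected component and output its coordinate of $P_C(w)$. Together with Theorems 2 and 4(1), this gives all the upper bounds. For the lower bounds, suppose that a network of depth $T$ meets the requirement.

**(a)** Take the graph of Lemma 2 with $\ell=\lfloor1/(10\rho)\rfloor\ge1/(20\rho)$. Set $\nu_e=1$ and $\alpha_v=1/(3\ell)$. The hypothesis of Lemma 1 holds, and $\alpha(V)>3\rho N\ge2\rho\nu(E)$. The network fails on some instance with $N$ constraints, so we must have $N>m$. Hence
$$4^{T/\ell}>\frac m{24\ell}\ge\frac{\rho m}3\ge m^{1/4},$$
where we used $m\ge\rho^{-2}\ge100$. Thus $T=\Omega(\rho^{-1}\log m)$.

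**(b)** Suppose that $T<m$. Consider the $T+1$ constraints
$$-x_0\le b_0,\qquad \frac{1-\rho}2x_{t-1}-\frac{1+\rho}2x_t\le\delta\quad(1\le t\le T),$$
with $w=0$ and $b_0\in\{\delta,-1/2\}$. The all-ones vector shows that both instances have margin $\rho$.

For $b_0=\delta$ we have $w\in C^\delta$, so $y_T=0$. The constraint containing $b_0$ is at distance $2T+1$ from $x_T$, so $y_T=0$ also for $b_0=-1/2$. In that instance, feasibility gives $y_0\ge1/2$ and
$$y_t+\delta/\rho\ge\tau(y_{t-1}+\delta/\rho),$$
with $\tau$ as in (A.6). Thus $\delta/\rho\ge\tau^T/2$, and $T\ge(3\rho)^{-1}\log(\rho/(2\delta))$.

The bound in (a) also applies. Since $\log(m/\delta)\le2\log m+\log(\rho/(2\delta))$, the two bounds together prove (b).

**(c)** Take the graph of Lemma 2 with $\ell=\lfloor1/(25\rho\epsilon)\rfloor\ge1/(50\rho\epsilon)$. Set $\nu_e=1$ and $\alpha=1/(3\ell)$, so that $\alpha>8\rho\epsilon$.

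Use $N^2$ copies $x_k\in[-1,1]^E$ of the edge variables, and one shared variable $z_v\in[-1,1]$ at each vertex. Choose centres $c_1,\dots,c_{N^2}\in V$ independently and uniformly. The objective and constraints are
$$f=\frac1{2N}\sum_v(1+z_v),\qquad \operatorname{div}_vx_k+2\rho(1+z_v)\ge b_{kv}\quad\text{for all }k,v,$$
where $b_{kv}=\alpha$ for $v\in B(c_k,T)$, and $b_{kv}=-3$ otherwise. There are $N^3$ constraints, each with at most four variables and with $\ell_1$-norm at most $4$.

Take $x_k=x^{c_k}$ from Lemma 1(1). Setting all $z_v=1$ shows that the instance has margin $\rho$. Setting all $z_v=-1$ shows that its optimal value is zero.

Suppose that $N^3\le m$. For every choice of centres, the network's output is then feasible and satisfies $\sum_v(1+z_v)\le2N\epsilon$.

Fix $k$ and all centres except $c_k$. Let $\tilde x_k$ be the output on copy $k$ when $b_{kv}$ is replaced by $\alpha$ at every vertex. Put $\zeta_{kv}=\alpha-\operatorname{div}_v\tilde x_k$. These numbers do not depend on $c_k$, and their mean over $v$ is $\alpha$. Hence $\mathbb E\,\zeta_{k,c_k}=\alpha$.

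Two constraints that share a variable lie over equal or adjacent vertices. The outputs on the edges at $c_k$ therefore depend only on constraints over $B(c_k,T)$, where the true and modified instances agree. Feasibility on the true instance gives
$$\zeta_{k,c_k}\le2\rho(1+z_{c_k}).$$
Let $M_v$ count the centres equal to $v$, and put $M=\max_vM_v$. Summing over $k$,
$$\sum_k\zeta_{k,c_k}\le2\rho M\sum_v(1+z_v)\le4\rho\epsilon NM.$$
Each $M_v$ has mean $N$ and variance at most $N$, so
$$\mathbb EM\le N+\Big(\sum_v\operatorname{Var}M_v\Big)^{1/2}\le2N.$$
Taking expectations gives $N^2\alpha\le8\rho\epsilon N^2$, a contradiction.

Hence $N^3>m$. Since $N\le4^{T/\ell}/(\rho\epsilon)$ and $m\ge(\rho\epsilon)^{-4}$, we obtain $4^{T/\ell}>m^{1/12}$. Thus $T=\Omega((\rho\epsilon)^{-1}\log m)$.

**(d)** Depth zero is insufficient, since such a network sees no right-hand side. For $T\ge1$, Theorem 4(2) and $\epsilon\le1/4$ give
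$$T\ge\min\Big\{\frac n2-1,\ \Big(\frac n{144\rho\epsilon}\Big)^{2/3}\Big\}.\qquad∎$$
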